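# Optimal tests of the causal null with many-level exposures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exposures such as hospitals, schools and drug combinations can have as many levels as there are observations. We study tests of the null hypothesis that such an exposure has no average causal effect, when the confounders are discrete and neither the outcome regression nor the propensity score is modeled. For every sample size $n$, number of levels $k$ and confounder distribution, we determine the smallest detectable effect up to a factor $n^{o(1)}$. A single test attains this limit in all cases. It controls type I error in finite samples and has no tuning parameters. With $m$ confounder strata, uniformly consistent testing becomes possible at $n=k^{1-1/(m(m+2))}$, when most levels have not yet been observed. The hardest confounder distributions are nearly degenerate: they consist of one common stratum and a hierarchy of increasingly rare ones. Confounding that vanishes in the limit can therefore cost polynomially more data than confounding of fixed size.

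## 1 Introduction

### 1.1 Motivation and literature review

An analysis of an observational study often starts by asking whether the exposure matters at all. When all confounders are recorded, this amounts to asking whether the covariate-adjusted mean outcome is the same at every exposure level. This *causal null* allows the exposure to help some units and harm others. It is weaker than conditional independence of exposure and outcome, so tests of conditional independence are not valid for it.

Westling (2022) proposed a test of the causal null that places no restriction on the form of the exposure distribution. Doss et al. (2024) and Hudson et al. (2023) developed further tests for continuous exposures. The guarantees for these tests are asymptotic and require accurate estimators of the outcome regression and the propensity score. In Westling's simulations, a classical test lost control of its size as the number of levels $k$ grew, while his test retained both size and power up to $k=n/2$. Those simulations used correctly specified parametric nuisance models. When the levels are unordered labels, there is often no credible model linking one level to another, and it is natural to ask what can be detected without one.

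Existing limits in this setting concern estimation. Kramer et al. (2026) showed that, without further structure, the $k$ adjusted means cannot be estimated with mean squared error below order $k/n$. For a binary exposure and $m$ strata, Zeng et al. (2024) showed that the minimax error for the average effect is $n^{-1/2}+m/n$ up to a logarithm.

Testing can be easier than estimation. Without confounding, dependence of fixed size between a $k$-level exposure and a binary outcome can be detected with order $k^{2/3}$ observations (Chan et al., 2014; Diakonikolas and Kane, 2016). The closest work to ours is Canonne et al. (2018), who found the order $k^{6/7}$ for conditional independence of two binary variables given a $k$-level variable. Also related is tolerant testing, in which the null is only required to hold approximately (Canonne et al., 2022; Kania et al., 2025). The causal null combines features of both problems. It is an exact constraint that ties together all the strata within a level, but ignoring the rare strata turns it into an approximate one.

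### 1.2 Contribution and organization of the article

In this article, we determine the minimax separation rate for the causal null with discrete exposures and confounders. We (1) construct a test that is valid in finite samples; (2) bound its separation radius by an explicit function of $n$, $k$ and the confounder distribution $Q$; and (3) show that no test, even one that knows $Q$, improves on this bound by any power of $n$. The constants do not depend on $Q$ or on the number of strata, which may be infinite. We are not aware of an earlier minimax result for this hypothesis with a growing number of levels.

The main difficulty is uniformity in $Q$. For a fixed $Q$ with $m$ strata, counting repeated observations as in Canonne et al. (2018) suggests the sample size $k^{1-1/(4m-1)}$. We confirm this, but show that it is not the cost of adjusting for $m$ strata in general, which is $k^{1-1/(m(m+2))}$. The proof rests on a moment-matching construction that operates at $m$ different scales at once.

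Section 2 defines the test, and Section 3 states its properties. Section 4 evaluates the rate in the main special cases, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Proposed methodology

### 2.1 Notation and null hypothesis of interest

We observe $n\ge2$ independent copies of $(Y,A,W)\sim P$. The outcome $Y$ lies in $[-1,1]$, the exposure $A$ lies in $\{1,\dots,k\}$ with $k\ge 2$, and the confounder $W$ takes countably many values, called strata. We write $\pi_a:=P(A=a)$ and $q_w:=P(W=w)$. We label the strata so that $q_1\ge q_2\ge\cdots$, although the test does not use this labeling. We set $Q:=(q_w)$ and

$$\mu(a,w):=E[Y\mid A=a,W=w],\qquad \theta(a):=\sum_w q_w\mu(a,w),\qquad \gamma:=\sum_a\pi_a\theta(a).$$

Under consistency, positivity and no unmeasured confounding, $\theta(a)$ is the mean outcome if everyone receives level $a$ (Robins, 1986). We test

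$$H_0:\ \theta(a)=\gamma\ \text{ for all } a \text{ with } \pi_a>0,$$

and we measure departures from $H_0$ by $\Delta(P):=\sum_a\pi_a|\theta(a)-\gamma|\le1$. This is the total variation of the primitive function $\Omega(a):=\sum_{a'\le a}\pi_{a'}[\theta(a')-\gamma]$ used by Westling (2022). It also equals the largest value of $2\|\Omega\|_\infty$ over orderings of the levels. We fix a significance level $\alpha\in(0,1/2)$.

### 2.2 Testing in terms of complete levels

When $k$ is large, most cells $(a,w)$ are empty and $\theta(a)$ cannot be estimated at most levels. However, $H_0$ constrains every level, so we may use only the levels at which the data happen to be adequate. We call a level *complete* for a set of strata if it has at least two observations in each of them. A complete level yields two independent estimates of the contribution of those strata to $\theta(a)$, with no need for a propensity score.

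Requiring more strata reduces bias but leaves fewer complete levels. The best compromise depends on how common the levels are. We therefore form a confidence interval for $\gamma$ for every number of strata and every range of level frequencies, and check whether these intervals are compatible. Let $n_0:=\lfloor n/4\rfloor$ and $\ell_n:=\log(20n^3/\alpha)$.

**Step 1:** Draw independent Poisson$(n_0)$ variables $n_1,n_2$. If $n_0=0$ or $n_0+n_1+n_2>n$, do not reject. Otherwise, form three disjoint folds of sizes $n_0,n_1,n_2$.

**Step 2:** Compute the stratum frequencies $\hat q_w$ in the first fold. For each $j\geq 1$ up to the number of strata seen there, let $S_j$ contain the $j$ most frequent strata, and set $\hat b_j:=\sum_{w\notin S_j}\hat q_w+(2\ell_n/n_0)^{1/2}$.

**Step 3:** Let $R_a$ be the count of level $a$ in the second fold, and let $N_{aw}$ be the count of cell $(a,w)$ in the third. For integers $0\le i\le\log_2n$, set

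$$I_{ij}:=\{a:\ 2^i/\ell_n^2\le1+R_a\le2^i\ell_n^2,\ \ N_{aw}\ge2\text{ for all }w\in S_j\}.$$

**Step 4:** Split each third-fold cell with $N_{aw}\ge2$ into two nearly equal halves, with outcome means $\bar Y_{aw}$ and $\bar Y'_{aw}$. For nonempty $I_{ij}$, define

$$T_{ij}(c):=\sum_{a\in I_{ij}}\Big(\sum_{w\in S_j}\hat q_w\bar Y_{aw}-c\Big)\Big(\sum_{w\in S_j}\hat q_w\bar Y'_{aw}-c\Big),$$

$$v_{ij}:=\max_{a\in I_{ij}}\sum_{w\in S_j}\frac{3\hat q_w^2}{N_{aw}},\qquad U_{ij}:=2|I_{ij}|\,\hat b_j^2+6\ell_nv_{ij}|I_{ij}|^{1/2}.$$

**Step 5:** Reject $H_0$ if the intervals $\{c\in\mathbb R:T_{ij}(c)\le U_{ij}\}$ have no common point.

The procedure uses only the data and $\alpha$.

## 3 Properties of the proposed procedure

### 3.1 Finite-sample type I error rate

**Theorem 1 (Validity of proposed test).** *For every $n$ and every $P$ satisfying $H_0$, the test rejects with probability at most $\alpha$.*

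No quantitative overlap condition is needed for this result.

### 3.2 Power under separated alternatives

For power, we use the overlap condition of Westling (2022), with a fixed $\kappa\in(0,1)$.

**(A1)** The standardized propensity $g(a,w):=P(A=a\mid W=w)/\pi_a$ satisfies $\kappa\le g(a,w)\le1/\kappa$ whenever $\pi_aq_w>0$.

This condition allows arbitrarily rare levels and strata. Let $\mathscr M(k,Q)$ be the set of distributions that satisfy (A1) and have confounder distribution $Q$. To state the rate, we define

$$M:=k\wedge n,\qquad\rho:=M/k,\qquad\Lambda:=n/M,\qquad b_j:=\sum_{w>j}q_w,\qquad p_j(\lambda):=\prod_{w\le j}(1\wedge\lambda q_w)^2.$$

Here $b_j$ bounds the bias from using only $j$ strata. Roughly, $p_j(\lambda)$ is the probability that a level with $\lambda$ expected observations is complete for them. With $1/0:=\infty$, we set

$$u:=1\wedge\min_{j\ge1}\Big\{\rho\,b_j^2+\frac{\rho}{[Mp_j(1)]^{1/2}}\Big\}^{1/(2j)},$$

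$$h(\lambda):=\min_{j\ge0}\Big\{\lambda b_j+\Big[\frac{\lambda^2}{Mp_j(\lambda)}\Big]^{1/4}\Big\},\qquad h:=\max_{1\le\lambda\le\Lambda}h(\lambda),$$

and finally

$$r_n(k,Q):=\frac{ku+Mh}{n}.$$

**Theorem 2 (Power of proposed test).** *For every $\eta>0$ there is $C=C(\eta,\kappa,\alpha)$ such that the following holds for all $n$, $k$ and $Q$. If $P\in\mathscr M(k,Q)$ and $\Delta(P)\ge Cn^\eta r_n(k,Q)$, then the test rejects with probability at least $1-\alpha$.*

Informally, the two terms of $r_n$ describe two ways of hiding an effect. In the first, $k$ very rare levels with $u$ expected observations each carry a large effect, and they are mixed with $M$ null levels with about one expected observation each. The signal $ku^{2j}p_j(1)$ must then exceed the bias $Mp_j(1)b_j^2$ and the noise $[Mp_j(1)]^{1/2}$. In the second, a small effect is spread over $M$ levels with $\lambda$ expected observations each, and $h(\lambda)/\lambda$ is the smallest amplitude that can be seen.

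### 3.3 Optimality

Let $\varepsilon_n^*(k,Q)$ be the infimum of those $\varepsilon>0$ for which some test has level $\alpha$ on $\{P\in\mathscr M(k,Q):\Delta(P)=0\}$ and power at least $1-\alpha$ on $\{P\in\mathscr M(k,Q):\Delta(P)\ge\varepsilon\}$. The tests in this definition may be randomized and may depend on $k$, $Q$, $\kappa$ and $\varepsilon$.

**Theorem 3 (Minimax lower bound).** *For every $\eta>0$ there is $c=c(\eta,\kappa,\alpha)>0$ such that, for all $n$, $k$ and $Q$,*

$$\varepsilon_n^*(k,Q)\ \ge\ c\,\min\{1,\ n^{-\eta}r_n(k,Q)\}.$$

*This remains true if $Y$ is restricted to $\{-1,1\}$.*

We write $\varepsilon\approx r$ if, for every $\eta>0$, there are positive constants with $c\min\{1,n^{-\eta}r\}\le\varepsilon\le Cn^\eta r$. Theorems 1–3 together give

$$\varepsilon_n^*(k,Q)\approx r_n(k,Q)\quad\text{uniformly in } n,\ k \text{ and } Q.$$

Thus the proposed test is optimal on the polynomial scale at each confounder distribution separately, and knowing $Q$ does not help on this scale. The result holds for every $\kappa<1$, however close to one.

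## 4 Special cases

### 4.1 A bounded number of strata

**Corollary 1 (Cost of adjusting for $m$ strata).** *Fix $m\ge1$.*

*(a) With the supremum over all $Q$ having at most $m$ strata, and constants depending on $m$,*

$$\sup_Q\varepsilon_n^*(k,Q)\approx\frac{k^{1/4}}{n^{1/2}}+\frac kn\Big(\frac{n^2}{k^3}\Big)^{\frac1{2m+2}}+\frac kn\Big(\frac{\rho^m}{k}\Big)^{\frac1{m(m+3)}}.$$

*(b) For a fixed $Q$ with exactly $m$ strata, and constants depending on $Q$,*

$$\varepsilon_n^*(k,Q)\approx\frac{k^{1/4}}{n^{1/2}}+\frac kn\Big(\frac\rho k\Big)^{\frac1{4m}}.$$

Inverting part (a), the sample size needed to detect an effect of size $\varepsilon=k^{-s}$, $s>0$, is, up to a factor $k^{o(1)}$,

$$\frac{k^{1/2}}{\varepsilon^2}+\frac{k^{1-\frac1{2m}}}{\varepsilon^{1+\frac1m}}+\min\Bigg\{\frac{k^{1-\frac1{m(m+3)}}}{\varepsilon},\ \frac{k^{1-\frac1{m(m+2)}}}{\varepsilon^{1+\frac1{m+2}}}\Bigg\}.$$

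Now let $n=k^x$ and $k\to\infty$. The separation radius tends to zero if $x$ exceeds the following threshold, and it stays bounded away from zero if $x$ is below it.

| Number of strata | 1 | 2 | 3 | 4 | $m$ |
|---|---|---|---|---|---|
| Fixed $Q$ | 2/3 | 6/7 | 10/11 | 14/15 | $1-1/(4m-1)$ |
| Least favorable $Q$ | 2/3 | 7/8 | 14/15 | 23/24 | $1-1/(m(m+2))$ |

All of these thresholds are below one. The causal null can therefore be tested at sample sizes where the curve $\theta$ cannot be consistently estimated. For $m=1$ we recover the exponents of Chan et al. (2014). For $m=2$, part (b) has the same form as the rate of Canonne et al. (2018).

The second row is a different phenomenon. At the threshold, the least favorable distribution has $q_{j+1}\asymp(n/k)^{j-1/2}$ for $1\le j<m$. With a binary confounder, the minority stratum has probability of order $k^{-1/16}$. The unadjusted mean $E[Y\mid A=a]$ is then within $O(k^{-1/16})$ of $\theta(a)$ at every level. Yet consistent testing needs $k^{7/8-o(1)}$ observations, compared with $k^{2/3+o(1)}$ if that stratum is absent and $k^{6/7+o(1)}$ if it holds half the population. Each rare stratum is just large enough that it cannot be ignored, and as small as possible subject to that.

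### 4.2 Many strata

For $k\le n$, define the effective number of strata as $m_{\rm eff}:=\sum_w(1\wedge nq_w/k)$. When it is large, the rate takes a simple form.

**Corollary 2 (Many strata).** *For $k\le n$, let $\bar r:=k^{1/4}n^{-1/2}+\sum_w(q_w\wedge k/n)$. For every $\eta>0$ there are $c,C,m_0>0$, depending only on $(\eta,\kappa,\alpha)$, such that $\varepsilon_n^*(k,Q)\le Cn^\eta\bar r$, and $\varepsilon_n^*(k,Q)\ge cn^{-\eta}\bar r$ whenever $m_{\rm eff}\ge m_0$.*

The sum in $\bar r$ equals $1\wedge(km/n)$ for $m$ equally likely strata. It is of order $(k/n)^{1-1/s}$ when $q_w\propto w^{-s}$ with $s>1$. For $k=2$, the first example agrees on the polynomial scale with the estimation rate of Zeng et al. (2024).

## 5 Discussion

We have characterized the effects that can be detected when nothing links one exposure level to another. A continuous exposure with no regularity in $a$ contains every $k$ as a special case. Theorem 3 therefore shows that uniformly consistent testing for such an exposure needs further assumptions, in the spirit of Shah and Peters (2020).

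Our results have three limitations. First, the upper and lower bounds differ by a factor $n^{o(1)}$, and we have not identified the exact subpolynomial factor. Second, the confounders are discrete. Third, the test is calibrated by concentration inequalities and is likely to be conservative at moderate sample sizes. We have not studied it numerically, and a sharper calibration would be useful in practice.

---

# Supplementary Material

## Proof of Theorems

Constants in $\lesssim$ and $\asymp$ depend only on $(\eta,\kappa,\alpha)$ unless stated otherwise. We may assume $\eta\le1/4$. The definitions give

$$\lambda^{1/2}M^{-1/4}\le h(\lambda)\le2\lambda,\qquad r_n\ge M^{1/4}n^{-1/2},\qquad ku/n\ge k^{1/2}n^{-3/4}\ \text{ if }k\ge n.\tag{1}$$

We analyze the test as though an unlimited sample were available in Step 1. The cell counts in the second and third folds are then independent Poisson variables. Stopping in Step 1 can only prevent a rejection, and it has probability $o(1)$.

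**Lemma 1.** *With probability at least $1-\alpha/2$, the following hold for all nonempty $I_{ij}$. For every $c$,*

$$T_{ij}(c)\ge\tfrac14\sum_{a\in I_{ij}}[\theta(a)-c]^2-U_{ij},$$

*and, under $H_0$, $T_{ij}(\gamma)\le U_{ij}$.*

**Proof of Lemma 1.** Fix $(i,j)$ and drop these subscripts. Let $f_a:=\sum_{w\in S}\hat q_w\mu(a,w)$. For each level seen in the third fold, Hoeffding's inequality in the first fold gives $|\sum_w\hat q_w\mu(a,w)-\theta(a)|\le(2\ell_n/n_0)^{1/2}$, except with probability $2e^{-\ell_n}$. On these events, $|f_a-\theta(a)|\le\hat b$ for $a\in I$.

Condition on all exposures and confounders. The two estimates in $T$ are $f_a+\xi_a$ and $f_a+\xi_a'$, where the errors are independent, centered and sub-Gaussian with variance proxy $v$. Each of the following bounds fails with probability at most $2e^{-\ell_n}$:

- $|\xi'_a|\le(2v\ell_n)^{1/2}$, for a given $a\in I$;
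- $|\langle\xi,\xi'\rangle|\le(2v\ell_n)^{1/2}\|\xi'\|$;
- $|\langle e,\xi+\xi'\rangle|\le2(v\ell_n)^{1/2}$, for a given member $e$ of an orthonormal basis of the span of $f$ and the constant vector.

When they all hold, we have for every $c$

$$\big|T(c)-\|f-c\|^2\big|\le(8v\ell_n)^{1/2}\|f-c\|+2v\ell_n|I|^{1/2}\le\tfrac12\|f-c\|^2+6v\ell_n|I|^{1/2}.$$

Both claims follow from $\|f-\theta\|^2\le|I|\hat b^2$. There are at most $5n^3$ events in total, and $10n^3e^{-\ell_n}=\alpha/2$. ∎

**Proof of Theorem 1.** On the event of Lemma 1, $\gamma$ belongs to every interval. ∎

**Proof of Theorem 2.** Let $G:=n^\eta$. After renaming $\eta$, it suffices to treat $\Delta\ge G^4r_n$ and large $n$. Bounded $n$ is excluded by (1) and $\Delta\le1$ when $C$ is large. By (1) we also have $k\le n^2$. We write $\preceq$ for an inequality up to a factor $C(\log n)^C$, and we set $\lambda_a:=n_0\pi_a$.

Let $\tau_a$ be either $[\theta(a)-\gamma]_+$ for all $a$ or $[\gamma-\theta(a)]_+$ for all $a$. In both cases $\tau_a\le 2$ and $\sum_a\lambda_a\tau_a=n_0\Delta/2$. For each $c$, one of the two choices has $|\theta(a)-c|\ge\tau_a$ for all $a$. By Lemma 1, it is enough to find for each choice a pair $(i,j)$ such that

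$$\sum_{a\in I_{ij}}\tau_a^2>8U_{ij}\quad\text{with probability }1-o(1).\tag{2}$$

Levels with $\lambda_a<n^{-3}$ or $\tau_a<n^{-1}$ contribute $O(1)$ to $\sum_a\lambda_a\tau_a$. Divide the other levels into $O(\log^2n)$ dyadic classes. Some class $\mathscr A$ consists of $K$ levels with $\lambda\le\lambda_a<2\lambda$ and $\tau\le\tau_a<2\tau$, where

$$K\lambda\tau\ge G^3(ku+Mh).\tag{3}$$

Put $\bar\lambda:=1\vee\lambda$ and $\bar K:=k\wedge(n/\bar\lambda)$. Call stratum $w$ *thin* if $\bar\lambda q_w<G^{1/2}$. We first find $j\ge1$ with the following properties:

- (P1) $nq_j\ge G^{1/2}$, and at most $3/\eta$ of the first $j$ strata are thin;
- (P2) if any of them is thin, then $Kp_j(\lambda)\gtrsim G$;
- (P3) $Kp_j(\lambda)\tau^2\gtrsim G^4\big\{\bar Kp_j(\bar\lambda)(b_j^2+n^{-1})+\bar\lambda^{-1}[\bar Kp_j(\bar\lambda)]^{1/2}\big\}$.

*Case $\lambda\le G$.* Here $K\lambda\tau\le2GM$, so (3) gives $u\le\rho/G$. Let $j$ attain the minimum defining $u$. Then

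$$n^{-2}\le\rho[Mp_j(1)]^{-1/2}\le u^{2j}\le(\rho/G)^{2j}.$$

Hence $j\le1/\eta$ and $Mp_j(1)\ge1$. In particular $q_j\ge n^{-1/2}$, which proves (P1).

Let $z:=(1\wedge\lambda)\tau/2$, so that $Kz\ge G^2ku/2$ by (3). Since $K\le k$,

$$K(1\wedge\lambda)^{2j}\tau^2\ge Kz^{2j}\ge k(Kz/k)^{2j}\gtrsim G^4ku^{2j}=G^4M\big\{b_j^2+[Mp_j(1)]^{-1/2}\big\}.$$

Multiply by $p_j(\bar\lambda)\ge p_j(1)$, and use $p_j(\lambda)=(1\wedge\lambda)^{2j}p_j(\bar\lambda)$. This gives (P3), because $\bar K\le M$ and $n^{-1}\le[Mp_j(1)]^{-1/2}$. It also gives (P2), because $Mp_j(1)\ge1$.

*Case $\lambda>G$.* Let $\lambda':=(\lambda/G)\wedge\Lambda$ and $\sigma:=h(\lambda')/\lambda'$. By (1), $n^{-1/2}\le\sigma\le2$. Since $\bar K\lambda=M(\lambda\wedge\Lambda)$, inequality (3) gives

$$K\tau\ge G^2\bar K\sigma.\tag{4}$$

As $K\le\bar K$, it follows that $\sigma\le2G^{-2}$.

Let $j'$ attain $h(\lambda')$. Then $b_{j'}\le\sigma$ and $p_{j'}(\lambda')\ge(M\lambda'^2\sigma^4)^{-1}\ge n^{-2}$. Each thin stratum contributes a factor at most $1/G$ to $p_{j'}(\lambda')$, so at most $2/\eta$ of the first $j'$ strata are thin. Remove those thin strata that have $q_w\le\sigma$, and let $j$ be the number of strata remaining. Then $b_j\lesssim\sigma$, which forces $j\ge1$, and (P1) holds.

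Since $\bar K\lambda^2\ge M\lambda'^2$ and $p_j(\lambda)\ge p_{j'}(\lambda')$, we have

$$\bar Kp_j(\lambda)\lambda^2\sigma^4\ge1.\tag{5}$$

By (4), $K\tau^2\ge(K\tau)^2/\bar K\ge G^4\bar K\sigma^2$. Together with (5), this gives (P3). If a thin stratum remains, then $\lambda\sigma<G^{1/2}$. In that case (4) and (5) give $Kp_j(\lambda)\gtrsim G^2/(\lambda^2\sigma^3)\ge G$, which is (P2).

*Verification of (2).* Choose $i$ with $2^i\le\bar\lambda<2^{i+1}$. By Chernoff bounds, with probability $1-o(1)$ we have

$$EZ/2-C\ell_n\le Z\le2EZ+C\ell_n$$

simultaneously for $Z$ equal to each $R_a$, each $N_{aw}$, each $n_0\hat q_w$, and $n_0\sum_{w>j}\hat q_w$. The union bound over infinitely many strata is valid because a count with $EZ\le1$ violates the display with probability at most $n^{-5}EZ$.

On this event, (P1) implies that the $l$-th most frequent stratum $w_l$ satisfies $\hat q_{w_l}\asymp q_{w_l}\asymp q_l$ for every $l\le j$. Since $S_j$ maximizes empirical mass, $\hat b_j^2\preceq b_j^2+n^{-1}$. Every level in $\mathscr A$ meets the condition on $R_a$ in Step 3. Every level that meets this condition has $\bar\lambda\preceq1\vee\lambda_a\preceq\bar\lambda$. For $a\in I_{ij}$ and $w\in S_j$, condition (A1) and $N_{aw}\ge2$ then give $\bar\lambda q_w\preceq N_{aw}$. Hence $v_{ij}\preceq1/\bar\lambda$.

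Now condition on the first two folds. Recall that $P(\mathrm{Poisson}(z)\ge2)\asymp(1\wedge z)^2$, and that the number of thin strata is bounded. A level meeting the condition on $R_a$ is therefore complete with probability $\preceq(1\wedge\lambda_a)p_j(\bar\lambda)$. For $\lambda_a<1$, this uses that $\bar\lambda\preceq1$, so that all $j$ strata are thin. The sum of $1\wedge\lambda_a$ over these levels is $\preceq\bar K$. By Markov's inequality, $|I_{ij}|\preceq\bar Kp_j(\bar\lambda)$ with probability $1-o(1)$. Thus $U_{ij}$ is $\preceq$ the expression in braces in (P3).

For $a\in\mathscr A$ and a stratum $l\le j$ that is not thin, $N_{aw_l}<2$ has probability at most $\exp(-cG^{1/2})$. If no stratum is thin, all of $\mathscr A$ is therefore complete with probability $1-o(1)$. Otherwise the levels in $\mathscr A$ are complete independently, each with probability $\gtrsim p_j(\lambda)$, and (P2) gives concentration. In both cases $\sum_{a\in I_{ij}}\tau_a^2\gtrsim Kp_j(\lambda)\tau^2$ with probability $1-o(1)$. Now (P3) gives (2). ∎

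The proof of Theorem 3 needs three further lemmas. The first two adapt standard tools: Poissonization, masking by frequent levels (Valiant, 2011; Canonne et al., 2018), and moment matching (Lepski et al., 1999; Wu and Yang, 2016). The third contains the new construction.

Partition the strata into finitely many *groups* with probabilities $\bar q_w$, and let $\beta:=2\wedge\kappa^{-1/2}$. A *type* is a pair of vectors $z=(x,y)$, indexed by the groups, with $x_w>0$, $|y_w|\le x_w$ and $\max_wx_w\le\beta\min_wx_w$. We set $\theta(z):=\sum_w\bar q_wy_w/x_w$. Let $\mathsf P_z$ be the law of independent Poisson counts with means $\bar q_w(x_w\pm y_w)/2$, and let $\mathsf P_\Pi$ be its mixture over a prior $\Pi$. Put $\alpha_0:=(1-2\alpha)/6$.

**Lemma 2 (Reduction to Poisson mixtures).** *Let $1\le k'<k$, and let $\Pi_0,\Pi_1$ be priors on types. Suppose that:*

1. *$\theta(z)=0$ almost surely under $\Pi_0$;*
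2. *$k'E_{\Pi_1}\max_wx_w\le2n$;*
3. *$k'$ independent draws $z_a$ from $\Pi_1$ satisfy $\sum_a|\theta(z_a)|\min_wx_{aw}\ge D$ with probability at least $1-\alpha_0$;*
4. *$\mathrm{TV}(\mathsf P_{\Pi_0}^{k'},\mathsf P_{\Pi_1}^{k'})\le\alpha_0$.*

*If the number of groups is bounded, then $\varepsilon_n^*\gtrsim D/n$. If all but a bounded number of groups have $\bar q_w\ge1/n$, then $\varepsilon_n^*\gtrsim D/(n\log n)$.*

**Proof of Lemma 2.** Let $B$ be a large constant in the first case, and a large multiple of $\log n$ in the second. Draw types for $k'$ levels, and add one level with $x=Bn\mathbf 1$ and $y=0$. Let $X_w:=\sum_ax_{aw}$. Give $W$ the law $Q$, and for every stratum in group $w$ set

$$P(A=a,Y=\pm1\mid W)=\frac{x_{aw}\pm y_{aw}}{2X_w}.$$

The propensities of a level in two strata have ratio at most $\beta^2$, so (A1) holds. Also $\theta(a)=\theta(z_a)$, so $H_0$ holds under $\Pi_0$.

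Under $\Pi_1$, Markov's inequality gives $\max_wX_w\le2Bn$ with probability at least $1-\alpha_0$. The added level then has probability at least $1/2$, so zero is a median of $\theta(A)$. Hence $\Delta\ge\sum_a\pi_a|\theta(a)|\ge D/(2Bn)$ with probability at least $1-2\alpha_0$.

A sample of size $n$ can be simulated from the Poisson counts. First generate the counts of the added level, whose law is known. In random order, the units of group $w$ are then a Poisson$(\bar q_wX_w)$ number of independent draws from the law of $(A,Y)$ in that group. Draw $W_1,\dots,W_n$ from $Q$, and attach to each an unused unit from its group. Group $w$ runs out of units with probability at most

$$\min\{n\bar q_w,\ \exp[-(B/2-1)n\bar q_w]\},$$

where the second bound is Markov's inequality for $2^{\text{demand}-\text{supply}}$. By the choice of $B$, these probabilities sum to at most $\alpha_0$.

The two mixtures of $n$-sample laws are therefore within $3\alpha_0$ in total variation. A test with both errors at most $\alpha$ at separation $D/(2Bn)$ would give $1-2\alpha-2\alpha_0\le3\alpha_0$, which is false. ∎

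**Lemma 3.** *Let $z^\circ:=(\lambda\mathbf 1,0)$, and let $\Pi_0,\Pi_1$ have bounded support. Then, summing over multi-indices,*

$$\sum\frac{(\mathsf P_{\Pi_1}-\mathsf P_{\Pi_0})^2}{\mathsf P_{z^\circ}}=\sum_{\mathbf i,\mathbf l}\frac{(\lambda\bar q)^{\mathbf i+\mathbf l}}{\mathbf i!\,\mathbf l!}\Big[\int(x/\lambda-\mathbf 1)^{\mathbf i}(y/\lambda)^{\mathbf l}\,d(\Pi_1-\Pi_0)\Big]^2=:V.\tag{6}$$

*Consequently $\mathrm{TV}(\mathsf P_{\Pi_0},\mathsf P_{\Pi_1})\le V^{1/2}$. If $\Pi_0$ has an atom of mass $\omega$ at $z^\circ$, then $\mathrm{TV}(\mathsf P_{\Pi_0}^{k'},\mathsf P_{\Pi_1}^{k'})^2\le e^{k'V/\omega}-1$.*

**Proof of Lemma 3.** A direct calculation gives

$$\sum\frac{\mathsf P_z\mathsf P_{z'}}{\mathsf P_{z^\circ}}=\exp\Big\{\sum_w\lambda\bar q_w\big[(x_w/\lambda-1)(x'_w/\lambda-1)+y_wy'_w/\lambda^2\big]\Big\}.$$

Expanding the exponential and integrating gives (6). The first consequence follows from the Cauchy–Schwarz inequality. For the second, $\mathsf P_{\Pi_0}\ge\omega\mathsf P_{z^\circ}$ bounds the $\chi^2$-divergence by $V/\omega$, and $1+\chi^2$ is multiplicative over products. ∎

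We now construct the priors. Fix integers $1\le J\le L$ and positive numbers $1=c_1\ge c_2\ge\dots\ge c_{J+1}$, and let $\delta_j:=c_{j+1}/c_j$. In the variables $x_0,\dots,x_J,y_1,\dots,y_J$, define the polynomials

$$F_j:=x_1\cdots x_j\sum_{w=1}^jc_w\frac{y_w}{x_w},\qquad H_j:=\frac{F_j}{c_{j+1}},\qquad1\le j\le J.$$

A *standard product* is a polynomial of the form

$$x_0^{i_0}\cdots x_J^{i_J}\;y_2^{l_2}\cdots y_J^{l_J}\;H_1^{e_1}\cdots H_J^{e_J}\qquad\text{with }\ i_je_{j-1}=0\ \text{ for }2\le j\le J.$$

An ordinary monomial is *full* if it has degree at least two in $(x_w,y_w)$ for every $1\le w\le J$.

We parametrize $(x,y)$ by $(x,s)$ in the box $[1,\beta]^{J+1}\times[-\frac12,\frac12]^J$, through

$$y_j=x_j(\delta_js_j-s_{j-1}),\qquad s_0:=0.$$

Then $|y_j|\le x_j$, and by telescoping

$$\sum_{w=1}^jc_wy_w/x_w=c_{j+1}s_j,\qquad H_j=x_1\cdots x_js_j.\tag{7}$$

Let $\nu$ be uniform on the box, and let $\nu_0$ be uniform on its slice $s_J=0$.

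**Lemma 4 (Moment matching at several scales).** *There are $\delta_*\in(0,1)$ and $C$, depending only on $L$ and $\beta$, such that the following hold whenever $\delta_2,\dots,\delta_J\le\delta_*$.*

*(a) Let $\Psi$ be a finitely supported signed measure on $(x,y)$-space of total mass zero. Suppose its integral of each standard product of degree less than $L$ is at most $\delta_*$ in absolute value. Then there is a probability measure $\nu_1\ge\nu/2$ on the box such that every monomial $f$ of degree less than $L$ satisfies*

$$\Big|\int f\,d(\nu_1+\Psi-\nu_0)\Big|\le Cc_{J+1}^2\,\mathbf 1\{f\text{ is full}\}.$$

*(b) For $\Psi=0$, the same holds if $x_1$ is fixed at one in $\nu,\nu_0,\nu_1$ and $f$ does not involve $x_1$.*

*(c) For $\Psi=0$ and $J=L$, there is a probability measure $\nu_1$ on the part of the box where $s_J\ge1/4$ that has the same moments of degree less than $L$ as $\nu_0$.*

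**Proof of Lemma 4.** We change to a basis whose elements become distinct monomials in a limit. This device is familiar from toric degenerations (Sturmfels, 1996).

*Expansion in standard products.* In a monomial $f$, replace $y_1$ by $F_1$. Then apply the identity

$$x_jF_{j-1}=F_j-c_jy_jx_1\cdots x_{j-1},\qquad2\le j\le J,$$

from left to right for as long as possible. Each application decreases $\sum_j(J+1-j)e_j$, where $e_j$ is the power of $F_j$. The process therefore stops after a bounded number of steps. Substituting $F_j=c_{j+1}H_j$ expresses $f$ as a combination of boundedly many standard products with bounded coefficients. Those with $e_J\ge2$ have coefficients $O(c_{J+1}^2)$.

The identity preserves the degree in each pair $(x_w,y_w)$, and $H_J^2$ has degree two in each pair with $1\le w\le J$. So products with $e_J\ge2$ occur only when $f$ is full. Standard products of degree less than $L$ are uniformly bounded on the box. It thus suffices to make $\nu_1+\Psi-\nu_0$ annihilate the set $\mathscr S$ of standard products with degree less than $L$ and $e_J\le1$.

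*Uniform linear independence.* By (7), the members of $\mathscr S$, as functions of $(x,s)$, depend on the $c_j$ only through $\delta_2,\dots,\delta_J$, and they do so polynomially. When these ratios are zero, $y_j=-x_js_{j-1}$ for $j\ge2$. Each standard product is then, up to sign, a monomial in $(x,s)$.

These monomials are distinct. The exponent of $s_J$ is $e_J$. Suppose that $e_j,\dots,e_J$ have been recovered, with $j\ge2$. The exponents of $x_j$ and $s_{j-1}$ then determine $i_j+l_j$ and $l_j+e_{j-1}$. Since $i_je_{j-1}=0$, the smaller of these two numbers is $l_j$, and this determines $i_j$ and $e_{j-1}$. Finally, the exponents of $x_1$ and $x_0$ determine $i_1$ and $i_0$.

The Gram matrix of $\mathscr S$ in $L_2(\nu)$ is therefore invertible when the ratios are zero. By continuity, its inverse is bounded when $\delta_*$ is small.

*Correction of the moments.* When the ratios are zero, each $f\in\mathscr S$ has degree at most one in $s_J$, so $\int f\,d\nu=\int f\,d\nu_0$. In general, therefore, $\int f\,d(\nu_0-\nu-\Psi)=O(\delta_*)$. Choose $\phi$ in the span of $\mathscr S$ such that

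$$\int f\phi\,d\nu=\int f\,d(\nu_0-\nu-\Psi)\qquad\text{for all }f\in\mathscr S.$$

Then $\|\phi\|_\infty=O(\delta_*)$, which is at most $1/2$ for small $\delta_*$. Since $1\in\mathscr S$, the measure $\nu_1:=(1+\phi)\nu$ has mass one. This proves (a).

For (b), keep only the products with $i_1=0$. The exponent of $x_1$ was used only to recover $i_1$, so the argument is unchanged. For (c), every standard product of degree less than $L=J$ has $e_J=0$. It does not involve $s_J$ when the ratios are zero, so we may replace $\nu$ by the uniform law on $\{s_J\ge1/4\}$. ∎

We turn points $(x,y)$ into types on groups $0,1,\dots,J$, with $y_0:=0$, by the map

$$E_{\lambda,\sigma}:\quad x_w\mapsto\lambda x_w,\qquad y_w\mapsto\lambda\sigma c_wy_w/\bar q_w\quad(w\ge1).$$

Here $x_0$ is also multiplied by $\lambda$. The image of the box consists of types provided $\sigma c_w\le\bar q_w$ for $1\le w\le J$. By (7), it has $\theta=\sigma c_{J+1}s_J$, which vanishes under $\nu_0$. Group $0$ collects all unused strata and may be empty.

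**Proof of Theorem 3.** Let $\zeta:=n^{-\eta/4}$ and $L:=\lceil16/\eta\rceil$.

*Step 1: the unconfounded bound.* This is the construction of Paninski (2008). Use a single group and $k'=M-1$. Let $\Pi_0$ be the point mass at $(\Lambda,0)$, and let $\Pi_1$ be uniform on $(\Lambda,\pm\Lambda\tau)$, where $\tau=c\Lambda^{-1/2}M^{-1/4}$. Then $V=\cosh(\Lambda\tau^2)-1\le c^4/M$. For small $c$, Lemmas 2 and 3 give

$$\varepsilon_n^*\gtrsim M^{1/4}n^{-1/2}.\tag{8}$$

We may assume from now on that $n$ is large.

Call an index $j\ge0$ *diffuse* if $0<q_{j+1}\le b_j/(8L)$. In that case, for any $q_*\in[q_{j+1},b_j/(8L)]$, greedy merging of the strata beyond $j$ produces at least $b_j/(4q_*)\ge2L$ groups with probabilities in $[q_*,2q_*]$.

*Step 2: $\varepsilon_n^*\gtrsim1\wedge(n^{-\eta}ku/n)$.* By (8) we may assume $k\ge n^{1/4}$. We may also assume $k\le n^2$, since $\varepsilon_n^*$ is nondecreasing in $k$ and, by (1), the claimed bound is already constant at $k=n^2$.

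Let $j^*$ be the first $j\ge1$ with $\rho b_j^2\le u^{2j}/2$, or $\infty$ if there is none. By the definition of $u$,

$$b_j\gtrsim u^j\rho^{-1/2}\ \text{ for }1\le j<j^*,\qquad u^{4j^*}p_{j^*}(1)\le4\rho/k\ \text{ if }j^*<\infty.\tag{9}$$

If no $j<j^*\wedge L$ is diffuse, let $J:=j^*\wedge L$, and take the first $J$ strata as groups $1,\dots,J$. Otherwise, let $j$ be the first diffuse index and let $J:=L$. In that case take the first $j$ strata, followed by $L-j$ merged groups with $q_*=b_j/(8L)$. In both cases,

$$\bar q_1\gtrsim1,\qquad\bar q_w\gtrsim1\wedge(u^{w-1}\rho^{-1/2})\quad(2\le w\le J).$$

Define

$$t:=\rho\wedge(n^{-\eta}u),\qquad\delta:=t/\zeta,\qquad d:=(\delta_*\rho/4)^{1/2},\qquad c_{j+1}:=\delta^j/d\quad(1\le j\le J).$$

Then $\delta\le\zeta u$ and $\delta\le\zeta\rho^{1/2}$. For large $n$, we therefore have $c_2\le1$, $\delta\le\delta_*$, and $c_w\le\bar q_w$ for $2\le w\le J$.

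Let $z_0$ be the point $x=\delta\mathbf 1$, $y=0$. Let $z_\pm$ differ from it only by $y_1=\pm\delta$. Writing $[z]$ for a point mass, set

$$\Psi:=\frac4\rho\Big(1-\frac\rho2\Big)\Big(\frac{[z_+]+[z_-]}2-[z_0]\Big).$$

The scales were chosen so that $H_j(z_\pm)=\pm d$ for *every* $j$, while $H_j(z_0)=0$. A standard product thus has zero $\Psi$-integral unless $\sum_je_j$ is even and positive. In that case the integral is at most $4d^2/\rho=\delta_*$ in absolute value.

Take $\nu_1$ from Lemma 4(a). With $E:=E_{\zeta,\bar q_1}$, define

$$\Pi_0:=\tfrac\rho4[(\mathbf 1,0)]+\tfrac\rho4E\nu_0+(1-\tfrac\rho2)[Ez_0],$$

$$\Pi_1:=\tfrac\rho4[(\mathbf 1,0)]+\tfrac\rho4E\nu_1+(1-\tfrac\rho2)\tfrac12\big([Ez_+]+[Ez_-]\big).$$

Then $\Pi_1-\Pi_0=\frac\rho4E(\nu_1+\Psi-\nu_0)$. The two priors agree on monomials of degree less than $L$ that are not full. On full monomials of degree less than $L$, they differ by $O(\rho\zeta^{2J}c_{J+1}^2)=O(t^{2J})$. On monomials of degree at least $L$, they differ by at most $2(2\zeta)^L$.

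Now expand $(x-\mathbf 1)^{\mathbf i}$ in (6), with $\lambda=1$. Its coefficients have absolute sum $2^{|\mathbf i|}$, and a divisor of a monomial that is not full is itself not full. Since no full monomial has degree less than $2J$, we obtain

$$V\lesssim\mathbf 1\{J<L\}\;t^{4J}\prod_{w=1}^J\bar q_w^2+\zeta^{2L}.$$

If $J<L$, then $J=j^*$ and the product is $p_{j^*}(1)$. Hence (9) and $k/\rho\le n^3$ give $kV/\rho=o(1)$.

Apply Lemmas 2 and 3 with $k'=k-1$. Condition 2 holds because $t\le\rho$ and $k\rho\le n$. The types $Ez_\pm$ have $x=t\mathbf 1$ and $|\theta|=\bar q_1$, and they carry at least half the mass of $\Pi_1$. Condition 3 therefore holds with $D\asymp kt$. This gives $\varepsilon_n^*\gtrsim kt/n=1\wedge(n^{-\eta}ku/n)$.

*Step 3: $\varepsilon_n^*\gtrsim n^{-\eta}Mh/n$.* Choose $\lambda$ with $h(\lambda)=h$. Let $j_0$ be the number of strata with $\lambda q_w>1$, and let $j_1$ be the first $j\ge j_0$ with $\lambda b_j<h/2$. By the definition of $h(\lambda)$,

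$$h^4p_{j_1}(\lambda)\le16\lambda^2/M.\tag{10}$$

If $j_1=j_0$, then $p_{j_1}(\lambda)=1$ and (8) suffices. So assume $j_1>j_0$. If no index in $[j_0,j_1)$ is diffuse, then

$$h/(16L\lambda)\le q_w\le1/\lambda\qquad\text{for }j_0<w\le j_1.\tag{11}$$

In both of the following cases we take $k'=M-1$, $\Psi=0$ and $c_j=\delta_*^{j-1}$, and we replace the coordinate $x_0$ by one.

*Case A: some $j\in[j_0,j_1)$ is diffuse, or $j_1-j_0\ge L$.* We can form $N$ disjoint blocks of $L$ groups, each group having probability in $[q_*,2/\lambda]$, such that $Nq_*\gtrsim h/\lambda$. If $j$ is diffuse, merge the strata beyond $j$ with $q_*=\lambda^{-1}\wedge b_j/(8L)$. Otherwise, use (11) to form a single block. Either the number of these groups is bounded, or each has probability at least $1/\lambda\ge1/n$. In particular $N\lesssim\lambda$.

Under $\Pi_0$ and $\Pi_1$, draw the blocks independently from $E_{\zeta\lambda,q_*}\nu_0$ and $E_{\zeta\lambda,q_*}\nu_1$, respectively, with $\nu_1$ from Lemma 4(c). For one block, all terms of degree less than $L$ in (6) vanish, and $\zeta\lambda\bar q_w\le2\zeta$. The total variation distance for one block is thus $O(\zeta^{L/2})=O(n^{-2})$. There are $O(n)$ pairs of a level and a block, so the total distance is $o(1)$.

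Under $\Pi_1$, every level has $\theta\gtrsim Nq_*$. Lemma 2 applies with $D\asymp\zeta Mh$, and gives $\varepsilon_n^*\gtrsim\zeta Mh/(n\log n)$.

*Case B: otherwise.* Now (11) holds, so $h\lesssim1$. By (8) we may assume $M\ge n^{1/4}$. Merge the first $j_0\vee1$ strata into group $1$, and take the remaining strata up to $j_1$ as groups $2,\dots,J$, where $J\le L$. We have $\bar q_1\gtrsim1$: either $b_{j_0}\le1/2$, or $q_1\ge q_{j_0+1}\ge1/(16L)$.

Let $\sigma:=h/(16L\lambda)$, and use the measures of Lemma 4(b) to define

$$\Pi_i:=\tfrac12[(\zeta\lambda\mathbf 1,0)]+\tfrac12E_{\zeta\lambda,\sigma}\nu_i,\qquad i=0,1.$$

Consider (6) with reference type $(\zeta\lambda\mathbf 1,0)$. Terms involving $x_0$ or $x_1$ vanish. Each power of $y_1$ carries the weight $\zeta\lambda\sigma^2/\bar q_1\lesssim\zeta h^2/\lambda\lesssim\zeta$. Each power of a variable of group $w\ge2$ carries a weight at most $\zeta\lambda\bar q_w\le\zeta$. Only full terms and terms of degree at least $L$ remain. Hence, by (10),

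$$V\lesssim\frac{\zeta^2h^4}{\lambda^2}\prod_{w=2}^J(\lambda\bar q_w)^2+\zeta^L\lesssim\frac{\zeta^2h^4}{\lambda^2}\,p_{j_1}(\lambda)+\zeta^L=o(1/M).$$

Since $\nu_1\ge\nu/2$, a level drawn from $\Pi_1$ has $|\theta|\ge\sigma c_{J+1}/4$ with probability at least $1/8$. Lemmas 2 and 3 apply with $D\asymp\zeta Mh$.

Steps 2 and 3 together prove the theorem. ∎

**Proof of Corollary 1.** Constants may now depend on $m$. We have $q_1\ge1/m$ and $q_{j+1}\ge b_j/m$. The inequalities (9) and (10) follow from the definitions alone and hold for all $n,k$.

(a) Let $u_*:=(\rho^m/k)^{1/(m(m+3))}$. For $j=j^*\le m$, the first part of (9) gives $p_j(1)\gtrsim u^{j(j-1)}\rho^{1-j}$. The second part then gives $u^{j(j+3)}\rho^{-j}\lesssim1/k$. Taking $j=1$ in the definition of $u$ shows that $u^2\lesssim\rho$. Increasing $j$ by one multiplies $u^{j(j+3)}\rho^{-j}$ by $u^{2j+4}/\rho\lesssim1$. Hence $u\lesssim u_*$.

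Conversely, let $t:=u_*\wedge\rho^{1/2}$, and take

$$Q\propto(1,\ t\rho^{-1/2},\ t^2\rho^{-1/2},\ \dots,\ t^{m-1}\rho^{-1/2}).$$

For $j<m$ we have $\rho b_j^2\gtrsim t^{2j}$. For $j=m$,

$$\rho[Mp_m(1)]^{-1/2}\asymp u_*^{m(m+3)/2}\,t^{-m(m-1)/2}\ge t^{2m}.$$

Thus $u\gtrsim t$. If $t<u_*$, then $\rho^{-1/2}>k^{1/(m(m+1))}$. In that case $k>n$, and $kt/n=\rho^{-1/2}$ exceeds a fixed power of $n$. So the truncation does not affect the relation $\approx$.

Next, let $\omega:=\Lambda^2/M$. In (10) we have $p_{j_1}(\lambda)\gtrsim(1\wedge h)^{2m-2}$, so $h\lesssim\omega^{1/4}+\omega^{1/(2m+2)}$. By (1), $h\ge\omega^{1/4}$ always. If $\omega\le1$, take $q_2=\dots=q_m=\omega^{1/(2m+2)}/(m\Lambda)$. Every term in the minimum defining $h(\Lambda)$ is then $\gtrsim\omega^{1/(2m+2)}$.

This proves (a) for $k\le n$. For $k>n$, the resulting bound on $Mh/n$ is at most a constant times the first two terms of the stated rate, and these are dominated by the third.

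(b) Constants may now depend on $Q$. Taking $j=m$ gives $h\asymp\Lambda^{1/2}M^{-1/4}$. In the definition of $u$, the term $j=m$ is of order $(\rho/k)^{1/(4m)}$, and the terms with $j<m$ are $\gtrsim\rho^{1/2}$. If $\rho^{1/2}<(\rho/k)^{1/(4m)}$, then $\rho^{-(2m-1)}>k$, and as in (a) the truncation is immaterial. ∎

**Proof of Corollary 2.** Let $m(\lambda):=\sum_w(1\wedge\lambda q_w)$, so that $m(1)=1$ and $m(\Lambda)=m_{\rm eff}$. Choosing $j$ to be the number of strata with $\lambda q_w\ge1$ gives $h\le m_{\rm eff}+\Lambda^{1/2}k^{-1/4}$. Also $u\le1\le m_{\rm eff}$. Hence $r_n\le2\bar r$, which gives the upper bound.

For the lower bound, let $G:=n^\eta$ and $\lambda_i:=G^i\wedge\Lambda$. For some $i\ge0$,

$$m(\lambda_{i+1})-m(\lambda_i)\ge D:=(m_{\rm eff}-1)/\lceil1/\eta\rceil.$$

Take $m_0$ large enough that $D\ge5/\eta$. Let $j'$ be the number of strata with $\lambda_iq_w\ge1$. These strata do not contribute to the increment, and every other stratum contributes at most $1\wedge\lambda_{i+1}q_w$. Hence $\lambda_{i+1}b_j\ge D/2$ for $j\le j'+D/2$.

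Suppose $i\ge1$, and consider $h(\lambda_{i-1})$. The terms with $j\le j'+D/2$ are at least $D/(2G^2)$. For larger $j$ we have $p_j(\lambda_{i-1})\le G^{-D}\le n^{-5}$, so those terms are at least $n\ge D$.

Suppose $i=0$. Then $D\le m(G)\le G$. In the definition of $u$, the terms with $j\le D/2$ are at least $b_j\ge1/G$. The other terms are at least $n^{-1/(4j)}\ge1/G$. Thus $u\ge D/G^2$.

In both cases $u+h\gtrsim G^{-2}m_{\rm eff}$. Together with (1), this gives $r_n\gtrsim n^{-2\eta}\bar r$. Since $\bar r\le2$, Theorem 3 completes the proof after renaming $\eta$. ∎
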